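\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{xspace,xcolor,mdframed}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=violet]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Example}{Example}
\newtheorem{Question}{Question}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\free}{\mathrm{free}}
\newcommand{\npColor}{{\sf Decentralized Coloring}\xspace}
\newcommand{\pColor}{{\sf Persistent Decentralized Coloring}\xspace}
\newcommand{\eColor}{{\sf Evicting Decentralized Coloring}\xspace}
\newcommand{\Push}{\mathsf{Push}}
\newcommand{\Nit}{N_{\mathrm{iter}}}
\newcommand{\Nsw}{N_{\mathrm{sweep}}}
\newcommand{\Npu}{N_{\mathrm{push}}}
\newcommand{\Nev}{N_{\mathrm{evict}}}

\title{On Coloring Triangle-Free Graphs with $(1+o(1))\Delta/\ln\Delta$ Colors\\ by Conflict Detection}
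\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the conflict detection model, all that a vertex ever observes about the graph is whether its current color is shared by a neighbor. The fast algorithms known for this model use a number of colors proportional to the maximum degree $\Delta$. We give a simple algorithm that colors every triangle-free graph with $(1+o(1))\Delta/\ln\Delta$ colors, which is the Johansson--Molloy bound, in $O(n\Delta)$ expected recolorings from any initial coloring. The vertices move one at a time and know $\Delta$. Each keeps a small counter and responds promptly to a lasting conflict while ignoring a momentary one. The algorithm extends to graphs with sparse neighborhoods.

We also determine the price of saving colors, up to a factor of two in the exponent. For fixed $\gamma\in(0,1)$, coloring triangle-free graphs with $\Delta/(\gamma\ln\Delta)$ colors takes our algorithm $n\Delta^{\gamma+o(1)}$ expected recolorings. Every algorithm needs $n\Delta^{\gamma/2-o(1)}$ on some such graph with $n=\Delta^5$ vertices, even if it sees the conflict bits of all the vertices.
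\end{abstract}

\section{Introduction}

A graph $G=(V,E)$ with $n$ vertices and maximum degree $\Delta$ may need $\Delta+1$ colors, but it needs far fewer if its neighborhoods are sparse. Johansson~\cite{johansson} showed that $O(\Delta/\ln\Delta)$ colors suffice for triangle-free graphs, and Molloy~\cite{molloy} sharpened this to $(1+o(1))\Delta/\ln\Delta$. More generally, call a graph of maximum degree at most $\Delta$ \emph{$f$-sparse} if every neighborhood spans at most $\Delta^2/f$ edges. Hurley and Pirot~\cite{hp} showed that such a graph can be colored with $(1+o(1))\Delta/\ln f$ colors, where $f\le\Delta$ and $f\to\infty$. A triangle-free graph is $f$-sparse for every $f$.

We ask whether these savings are available in the \emph{conflict detection model}~\cite{motskin,iq,cds}. A vertex is \emph{conflicted} if a neighbor has its color, and this one bit is all that it can observe. The model comes from wireless networks, where colors are channels and a conflict shows up as packet loss. Since channels are scarce, the size of the palette matters as much as the convergence time.

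Two algorithms are our starting point. Both begin with a uniformly random coloring and repeatedly select a uniformly random conflicted vertex. In \npColor, due to Bhartia et al.~\cite{iq}, the selected vertex draws one random color and takes it blindly. In \pColor, due to Chakrabarty and de Supinski~\cite{cds}, it keeps drawing until it is unconflicted. With $\Delta+1$ colors, Chakrabarty and de Supinski bounded the expected number of recolorings by $O(n\log\Delta)$ for the second algorithm. For the first they proved $O(n\Delta)$, even if an adversary picks the initial coloring (\emph{adversarial start}) and the conflicted vertices (\emph{adversarial order}). Their conjecture that the first also takes $O(n\log\Delta)$ in random order was proved by Bertschinger et al.~\cite{eth}. A star suggests what to expect with a smaller palette.

\begin{Example}\label{ex:star}
Give the $\Delta$ leaves of a star independent random colors from a palette of size $\Delta/k$, where $k=O(\log\Delta)$. A given color is free at the center with probability $(1-k/\Delta)^\Delta\approx e^{-k}$. So the center has to try about $e^k$ colors, and its free colors run out when $k$ nears $\ln\Delta$.
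\end{Example}

In a general graph the colors around a vertex are far from independent, and some vertices have no free color at all. In fact neither algorithm can cope with a much smaller palette, as we show in Section~\ref{sec:old}.

\begin{restatable}{theorem}{oldthm}\label{thm:old}
Fix $\Delta\ge 8$. There are $c>0$ and, for all large even $n$, a triangle-free $\Delta$-regular graph on $n$ vertices on which the following hold with probability $1-o(1)$. With at most $\Delta/4$ colors, \npColor makes at least $e^{cn}$ recolorings. With at most $\Delta$ colors, \pColor never terminates.
\end{restatable}

Our main contribution is an algorithm that succeeds by combining the two kinds of move: one vertex takes a color blindly, and the neighbors it displaces search persistently. Given $\Delta$ and $f$, set
\begin{equation}\label{eq:params}
L=\ln f,\qquad \kappa=L-4\ln L-10,\qquad q=\lceil\Delta/\kappa\rceil,\qquad s=\lceil\Delta/L^2\rceil,\qquad T=\lceil f/L^2\rceil .
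\end{equation}
The palette consists of $q$ \emph{main} colors, $s$ \emph{spare} colors, and one \emph{parking} color. A vertex \emph{parks} by taking the parking color. A parked vertex \emph{probes} a color by taking it and, if it is then conflicted, parking again at once.

\begin{mdframed}[backgroundcolor=gray!20,linecolor=white]
\noindent\underline{\eColor} ($G=(V,E)$)
\begin{enumerate}
\item Each vertex starts with a uniformly random color. While some vertex is conflicted and not parked, one such vertex parks.\label{step:start}
\item A conflicted vertex $v$ is selected. It is necessarily parked.\label{step:select}
\item With probability $1-1/\Delta$, $v$ probes a uniformly random spare color.\label{step:probe}
\item Otherwise $v$ \emph{sweeps}: it holds each spare color in turn and then parks. This disturbs exactly the neighbors of $v$ that have spare colors. They run $\Push$, one at a time, in a uniformly random order.\label{step:sweep}
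\item If a conflicted vertex remains, return to Step~\ref{step:select}.
\end{enumerate}
\noindent\underline{$\Push$} ($u$)
\begin{enumerate}
\item[(a)] $u$ takes a uniformly random main color and keeps it.
\item[(b)] Every neighbor of $u$ with that color is \emph{evicted}. It parks, and probes uniformly random main colors until one probe succeeds or $T$ have failed.
\end{enumerate}
\end{mdframed}

\begin{Remark}[What the vertices need]\label{rem:model}
There are no messages or identifiers. Time passes in ticks, at most one vertex moves per tick, and every vertex reads its own bit after each tick. A failed probe occupies a color for one tick. A sweeping or pushing vertex stays for two ticks before anything else happens. After Step~\ref{step:start}, a vertex resting on a main or spare color therefore follows a local rule. It ignores a conflict of one tick. After a conflict of two ticks, it pushes if its color is spare and is evicted if its color is main. (A pushing vertex ignores the conflict it has just caused.) This takes a constant number of flags and a counter up to $T$.

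As in~\cite{iq,cds,eth}, we analyze an idealized sequential process, in which the choice of who moves next stands in for random timers. We assume that evicted vertices move before waiting pushers, and waiting pushers before the next selection. The local state and these priorities are assumptions beyond those of \npColor.
\end{Remark}

For this algorithm, an adversarial start means arbitrary initial colors. An adversarial order means that the vertices in Steps~\ref{step:start} and~\ref{step:select} are selected by an adversary who sees the graph and the entire past. The order within a sweep remains random. We prove the following in Section~\ref{sec:main}.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
There is an absolute constant $f_0$ such that the following holds whenever $f_0\le f\le\Delta$. \eColor uses at most
\[
\frac{\Delta}{\ln f-4\ln\ln f-12}
\]
colors and finds a proper coloring of every $f$-sparse graph. Even in adversarial order, the expected number of recolorings is $O(fn)$ from a random start and $O(fn\log\Delta/\log f)$ from an adversarial start.
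\end{restatable}

Every change of color is counted, including those made in probes and sweeps. Taking $f=\Delta$, we color triangle-free graphs with $(1+o(1))\Delta/\ln\Delta$ colors in $O(n\Delta)$ recolorings. This is the adversarial bound of~\cite{cds} with a palette smaller by a factor of about $\ln\Delta$. Taking $f$ to be a large constant, we color them with any fixed fraction of $\Delta$ colors, for large $\Delta$, in $O(n)$ recolorings from a random start. In between, for fixed $\gamma\in(0,1)$, the choice $f=\Delta^\gamma\ln^5\Delta$ gives at most $\Delta/(\gamma\ln\Delta)$ colors and $n\Delta^{\gamma+o(1)}$ recolorings. So the trade-off of Example~\ref{ex:star} is achieved on all triangle-free graphs.

Our last contribution, in Section~\ref{sec:lb}, shows that a power of $\Delta$ per vertex cannot be avoided. A \emph{controller} is a randomized centralized algorithm with unlimited computing power that knows $V$ but not $E$. It picks the initial coloring, recolors one vertex at a time, and sees the conflict bits of all vertices at all times.

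\begin{restatable}{theorem}{lbthm}\label{thm:lb}
Fix $\gamma\in(0,1]$ and $\varepsilon>0$, let $\Delta$ be sufficiently large, and let $n=\Delta^5$. For every controller there is a triangle-free graph with $n$ vertices and maximum degree at most $\Delta$ on which reaching a proper coloring with at most $\Delta/(\gamma\ln\Delta)$ colors takes at least $n\Delta^{\gamma/2-\varepsilon}$ expected recolorings.
\end{restatable}

A controller can simulate any conflict detection algorithm whose scheduler does not look at the edges. It can simulate a synchronous round with $n$ recolorings, so synchronous algorithms need $\Delta^{\gamma/2-\varepsilon}$ rounds.

Our analysis depends on the sweeps. We do not know whether an algorithm really needs them.

\begin{Question}\label{q:patient}
Suppose that a vertex in \pColor gives up after $\mathrm{poly}(\Delta)$ draws and keeps the last one. Does this algorithm color every triangle-free graph with $o(\Delta)$ colors in polynomial expected time?
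\end{Question}

\section{Decentralized and Persistent Coloring with Few Colors}\label{sec:old}

We start with the shortest proof, which shows the two obstacles. Blind moves create conflicts faster than they remove them, and persistent moves get stuck.

\oldthm*

\begin{proof}
We use two facts about the random $\Delta$-regular graph, for fixed $\Delta$. It is triangle-free with probability bounded away from zero~\cite{bollobas}. Also, for some $\eta=\eta(\Delta)\in(0,1)$, with probability $1-o(1)$ every set $X$ of at most $\eta n$ vertices has at least $(\Delta-3)|X|$ edges leaving it~\cite[Section~4.6]{hlw}, and hence spans at most $3|X|/2$ edges. Fix a graph with both properties, and let $Q$ be the number of colors.

Consider \npColor with $Q\le\Delta/4$. Let $M$ be the number of monochromatic edges and $X$ the set of conflicted vertices. If $0<M\le\eta n/2$, then $|X|\le\eta n$. So the selected vertex lies on $2M/|X|\le3$ monochromatic edges on average before it recolors, and on $\Delta/Q\ge4$ on average afterwards. The change $Y$ in $M$ thus has $\E[Y]\ge1$ and $|Y|\le\Delta$. With $\lambda=\Delta^{-2}$ we get
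\[
\E[e^{-\lambda Y}]\le1-\lambda+\lambda^2\Delta^2=1 .
\]
By optional stopping, each time $M$ drops to $\eta n/2$ or below, it reaches $0$ before exceeding $\eta n/2$ again with probability at most $e^{-\lambda(\eta n/2-\Delta)}$. Initially $M$ is a sum of pairwise independent indicators with mean at least $2n$, so $M>n$ with probability $1-o(1)$. A union bound over the first $e^{cn}$ steps, with $c=\lambda\eta/4$, proves the first claim.

Now consider \pColor with $Q\le\Delta$. A completed turn creates no conflicts, so we may process the vertices in a uniformly random order and skip the unconflicted ones~\cite{cds}. Take at least $n/(\Delta^2+1)$ vertices with disjoint closed neighborhoods. Independently and with probability at least $Q^{-Q}/(\Delta+1)$, each of them precedes all of its neighbors and initially sees all $Q$ colors on them. With probability $1-o(1)$ some vertex does so, and the algorithm cannot get past its turn.
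\end{proof}

\section{Evicting Decentralized Coloring}\label{sec:main}

We now turn to our main theorem, which we first recall.

\mainthm*

We take $f_0$ large enough that the parameters in~\eqref{eq:params} satisfy
\begin{equation}\label{eq:large}
\kappa\ge3,\qquad \frac{\Delta}{L^2}\ge3,\qquad T\le\frac{4f}{3L^2},\qquad T\le q\le\Delta,\qquad 1+6\ln\Delta\le s\le\frac{\Delta}{6L}.
\end{equation}
(For the lower bound on $s$, note that $s\ge\Delta/\ln^2\Delta$ and $\Delta\ge f_0$.) The palette then has size $q+s+1\le\Delta/\kappa+2\Delta/L^2\le\Delta/(\kappa-2)$, as claimed.

A push may park many vertices, so we do not measure progress by counting conflicts. Instead we use a potential that depends on the history of the run. Informally, it measures how much entropy the coloring has absorbed. Each push raises it in expectation, and it cannot grow for long because there are only so many colorings. The catch is that the identity of a pushing vertex carries information, which has to be subtracted. This is the purpose of sweeps. One neighbor of $v$ costs $\ln\Delta$ to name, but $s$ neighbors in random order cost only about $\ln(\Delta/s)$ each.

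\subsection{A Single Push}

Let $\Gamma(v)$ be the set of neighbors of $v$, and let $\Gamma[v]=\Gamma(v)\cup\{v\}$. Identify the main colors with $[q]$. A \emph{state} is a map $\sigma:V\to[q]\cup\{\bot\}$ in which no two adjacent vertices have the same main color. We obtain the current state from the current coloring by writing $\bot$ for the spare and parking colors. After Step~\ref{step:start} the state changes only through pushes, and between executions of Steps~\ref{step:select}--\ref{step:sweep} all conflicts are on the parking color.

Let $\free_\sigma(w)$ be the number of main colors that $\sigma$ does not use on $\Gamma(w)$. Let $|\sigma|$ be the number of vertices with a main color. Put $b=q/T\in[1,\Delta]$, and give each state the weight $\mu(\sigma)=b^{-|\sigma|}$. Then
\begin{equation}\label{eq:Z}
\sum_\sigma\mu(\sigma)\le(1+q/b)^n=(1+T)^n .
\end{equation}

If $\sigma(u)=\bot$, let $P_u(\sigma,\tau)$ be the probability that $\Push(u)$ takes $\sigma$ to $\tau$; otherwise let $P_u(\sigma,\tau)=0$. For a state $\tau$ with $\tau(u)\ne\bot$, let $C(u,\tau)$ be the set of $w\in\Gamma(u)$ for which $u$ is the only neighbor of $w$ with color $\tau(u)$. These are the candidates for having just been evicted by $u$. Define
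\[
\rho(u,\tau)=\sum_{w\in C(u,\tau)}\frac1{\max\{\free_\tau(w),\,b\}},
\qquad\qquad
g(u,\tau)=\ln\frac{Ts}{\Delta}-\rho(u,\tau).
\]
We call $g(u,\tau)$ the \emph{gain} of a push by $u$ that ends in $\tau$. The first lemma looks at a push backwards in time.

\begin{lemma}\label{lem:back}
For every vertex $u$ and every state $\tau$ with $\tau(u)\ne\bot$,
\[
\sum_\sigma\mu(\sigma)\,P_u(\sigma,\tau)\,e^{g(u,\tau)}\le\frac s\Delta\,\mu(\tau).
\]
\end{lemma}

\begin{proof}
Let $c=\tau(u)$, suppose that $P_u(\sigma,\tau)>0$, and let $S=\{w\in\Gamma(u):\sigma(w)=c\}$ be the evicted set. Together, $\tau$ and $S$ determine $\sigma$. No vertex of $S$ has a neighbor of color $c$ in $\sigma$, and $u$ is the only vertex that acquires this color. Hence $S\subseteq C(u,\tau)$.

The set $S$ is independent, because its vertices shared a color. So their searches are independent, and each $w\in S$ has exactly $\ell=\free_\tau(w)$ free main colors throughout its search. It ends on any one of them with probability
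\[
\frac{1-(1-\ell/q)^T}{\ell}\le\min\Big\{\frac1\ell,\frac Tq\Big\}=\frac1{\max\{\ell,b\}},
\]
and it remains parked with probability $(1-\ell/q)^T\le e^{-\ell/b}\le b/\max\{\ell,b\}$.

Suppose that $j$ vertices of $S$ remain parked. Then $|\tau|=|\sigma|+1-j$, so $\mu(\sigma)=b^{1-j}\mu(\tau)$. Since $u$ draws $c$ with probability $1/q$,
\[
\mu(\sigma)P_u(\sigma,\tau)\le b^{1-j}\mu(\tau)\cdot\frac{b^j}q\prod_{w\in S}\frac1{\max\{\free_\tau(w),b\}}
=\frac{\mu(\tau)}T\prod_{w\in S}\frac1{\max\{\free_\tau(w),b\}} .
\]
Summing over all $S\subseteq C(u,\tau)$ and using $1+x\le e^x$ gives $\sum_\sigma\mu(\sigma)P_u(\sigma,\tau)\le\mu(\tau)e^{\rho(u,\tau)}/T$. This is the claim.
\end{proof}

The gain of a particular push can be very negative. The second lemma looks forwards and shows that the average gain is positive, because $u$ draws its color blindly. This is the only place where we use sparsity.

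\begin{lemma}\label{lem:forward}
For every state $\sigma$ with $\sigma(u)=\bot$, we have $\sum_\tau P_u(\sigma,\tau)\,g(u,\tau)\ge6$.
\end{lemma}

\begin{proof}
For $w\in\Gamma(u)$, let $t_w=|\Gamma(w)\cap\Gamma[u]|$. Let $A_w$ be the set of main colors that $\sigma$ does not use on $\Gamma(w)\setminus\Gamma[u]$. The push changes nothing outside $\Gamma[u]$, which has two consequences for the resulting state $\tau$. First, $w\in C(u,\tau)$ implies $\tau(u)\in A_w$, and the latter has probability $|A_w|/q$. Second, $\free_\tau(w)\ge|A_w|-t_w$ always. Therefore
\[
\E[\rho(u,\tau)]\le\frac1q\sum_{w\in\Gamma(u)}\frac{|A_w|}{\max\{|A_w|-t_w,\,b\}}\le\frac1q\sum_{w\in\Gamma(u)}\Big(1+\frac{t_w}b\Big).
\]
Since $G$ is $f$-sparse and $f\le\Delta$, we have $\sum_wt_w\le\Delta+2\Delta^2/f\le3\Delta^2/f$. Using $\Delta/q\le\kappa\le L$ and~\eqref{eq:large},
\[
\E[\rho(u,\tau)]\le\frac\Delta q+\frac{3T}f\Big(\frac\Delta q\Big)^2\le\kappa+4 .
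\]
On the other hand, $\ln(Ts/\Delta)\ge\ln(f/L^4)=\kappa+10$.
\end{proof}

\subsection{Adversarial Start and Order}

Call one execution of Steps~\ref{step:select}--\ref{step:sweep} an \emph{iteration}. Fix $t$, and stop the run after $t$ iterations if it has not ended by then. None of our bounds will depend on $t$. The potential of this truncated run is
\[
\Phi=(\text{sum of the gains of all pushes})-2s\cdot(\text{number of sweeps}).
\]
Let $\sigma_0$ be the state after Step~\ref{step:start}, and let $\beta=\max_\sigma\Pr[\sigma_0=\sigma]/\mu(\sigma)$. Always $\beta\le b^n\le\Delta^n$. From a random start $\beta\le1$: every vertex with a main color in $\sigma_0$ still has its initial color, so $\Pr[\sigma_0=\sigma]\le q^{-|\sigma|}\le\mu(\sigma)$.

\begin{lemma}\label{lem:cap}
For every adversary, $\E[e^{\Phi}]\le\beta\,(2+2T)^n$.
\end{lemma}

We postpone its proof and first deduce the theorem.

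\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Nit$, $\Nsw$, $\Npu$ and $\Nev$ be the expected numbers of iterations, sweeps, pushes and evictions in the truncated run. An iteration is a sweep with probability $1/\Delta$, and a push evicts at most $\Delta/q\le L$ vertices on average. So
\begin{equation}\label{eq:easy}
\Nsw=\Nit/\Delta,\qquad\Nev\le L\Npu .
\end{equation}

Call an iteration \emph{crowded} if the selected vertex has at least $s/2$ neighbors with spare colors. A crowded iteration causes at least $s/(2\Delta)$ pushes in expectation. Any other iteration is a successful spare probe with probability at least $(1-1/\Delta)/2\ge1/3$. Between two successful spare probes of the same vertex, that vertex must have been evicted. So the expected number of successful spare probes is at most $n+\Nev$, and
\begin{equation}\label{eq:iter}
\Nit\le\frac{2\Delta}s\Npu+3(n+L\Npu).
\end{equation}
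By~\eqref{eq:large}, it follows that
\[
2s\Nsw\le4\Npu+\frac{6s}\Delta(n+L\Npu)\le5\Npu+n .
\]

The truncated run has at most $t\Delta$ pushes. By Lemma~\ref{lem:forward}, each one that takes place has expected gain at least $6$ given everything before it. Hence $\E[\Phi]\ge6\Npu-2s\Nsw\ge\Npu-n$. Jensen's inequality and Lemma~\ref{lem:cap} now give
\begin{equation}\label{eq:push}
\Npu\le n+n\ln(2+2T)+\ln\beta .
\end{equation}
This is $O(nL)$ from a random start and $O(n\log\Delta)$ from any start.

Step~\ref{step:start} makes $O(n)$ recolorings. A spare probe makes at most $2$, a sweeping vertex $s+1$, a pushing vertex $1$, and an evicted vertex at most $2T+1$. By~\eqref{eq:easy} and~\eqref{eq:iter}, the expected total is
\[
O\big(n+\Nit+TL\Npu\big)=O\big(n+(L^2+TL)\Npu\big)=O\big(n+f\Npu/L\big).
\]
With~\eqref{eq:push}, this gives both bounds for the truncated run, and monotone convergence gives them for the whole run. In particular the run ends with probability one, and it ends only at a proper coloring.
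\end{proof}

It remains to prove Lemma~\ref{lem:cap}. We would like to apply Lemma~\ref{lem:back} repeatedly and sum over all runs. Done directly, this loses a factor of $n$ per sweep for the adversary's choice of vertex. We avoid the loss by sorting the sweeps into a standard order, as in commutativity arguments for the Local Lemma~\cite{ks,kolmogorov}.

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
\emph{One sweep.} A \emph{record} $r$ consists of a vertex $v$, called its \emph{center}, a sequence $u_1,\dots,u_m$ of $m\ge0$ distinct neighbors of $v$, and an outcome for the push of each $u_i$. An outcome lists the color drawn, the evicted set, and the final value of each evicted vertex. Suppose that these outcomes are possible, in order, starting from $\sigma$, and that they produce the states $\sigma=\tau_0,\tau_1,\dots,\tau_m$. Then we say that $r$ \emph{leads} from $\sigma$ to $\tau_m$, and we put
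\[
p(\sigma,r)=\frac1{m!}\prod_{i=1}^mP_{u_i}(\tau_{i-1},\tau_i),\qquad\qquad
\Phi(\sigma,r)=\sum_{i=1}^mg(u_i,\tau_i)-2s .
\]
Otherwise $p(\sigma,r)=0$. Given the past, a sweep by $v$ in state $\sigma$ produces $r$ with probability at most $p(\sigma,r)$. Indeed, equality holds if the $u_i$ are exactly the neighbors of $v$ with spare colors, and otherwise the probability is zero.

Fix $v$ and $\tau$. There are at most $\Delta^m$ sequences $u_1,\dots,u_m$. For each of them, apply Lemma~\ref{lem:back} to sum over $\tau_0$, then over $\tau_1$, and so on. This gives
\begin{equation}\label{eq:sweep}
\sum_{\sigma,r}\mu(\sigma)\,p(\sigma,r)\,e^{\Phi(\sigma,r)}\le e^{-2s}\sum_{m\ge0}\frac{\Delta^m}{m!}\Big(\frac s\Delta\Big)^m\mu(\tau)=e^{-s}\mu(\tau),
\end{equation}
where the first sum is over all $\sigma$ and all records $r$ with center $v$ that lead from $\sigma$ to $\tau$.

If a sequence $H$ of records can be applied in order starting from $\sigma$, let $p(\sigma,H)$ be the product of their values of $p$, and let $\Phi(\sigma,H)$ be the sum of their values of $\Phi$.

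\medskip\noindent\emph{Sorting.} A record changes the state only within distance $2$ of its center. Whether it can be applied, and its values of $p$ and $\Phi$, depend only on the state within distance $3$ of its center. Call two records \emph{close} if their centers are at distance at most $5$. Two consecutive records that are not close can therefore be exchanged without affecting their values or the state after both.

Consider the sequence of records produced by the run. The \emph{level} of a record is one more than the largest level of an earlier record close to it, or $1$ if there is none. Sort the records by level, breaking ties by a fixed order on the centers, and call the result $H^*$. Close records keep their relative order, so the sorting can be carried out by the exchanges above. Thus $H^*$ can be applied to $\sigma_0$, every record keeps its values, and $\Phi=\Phi(\sigma_0,H^*)$.

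We claim that for every $\sigma$ and every sequence $H=(r_1,\dots,r_k)$ that can be applied to it,
\begin{equation}\label{eq:bet}
\Pr[\sigma_0=\sigma\text{ and }H^*=H]\le\Pr[\sigma_0=\sigma]\cdot p(\sigma,H).
\end{equation}
Let $p_j>0$ be the factor that $r_j$ contributes to $p(\sigma,H)$. Condition on $\sigma_0=\sigma$, and consider a gambler who starts with one unit. When a vertex $v$ begins its $i$th sweep, in some state $\sigma'$, she looks up the $i$th record $r_j$ of $H$ with center $v$. If it exists and $p(\sigma',r_j)=p_j$, she bets everything: her fortune is multiplied by $1/p_j$ if the sweep produces $r_j$, and is lost otherwise. Her fortune is a nonnegative supermartingale, whatever the adversary does. Sorting preserves the values of $p$ and the order of records with the same center. So if $H^*=H$, she bets on all $k$ sweeps, wins them all, and ends with $1/p(\sigma,H)$. Markov's inequality gives~\eqref{eq:bet}.

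\medskip\noindent\emph{Summing.} Let $B(I)$ be the set of vertices within distance $5$ of a set $I$, so that $|B(I)|\le\Delta^6|I|$. Records of equal level have distinct centers. The sets $I_1,\dots,I_h$ of centers at the successive levels are nonempty and satisfy $I_{j+1}\subseteq B(I_j)$. Call any sequence of sets with these two properties a \emph{chain}; we allow $h=0$.

A chain determines the sequence of centers of $H^*$. For a fixed sequence of $k$ centers, applying~\eqref{eq:sweep} $k$ times and then~\eqref{eq:Z} bounds the sum of $\mu(\sigma)p(\sigma,H)e^{\Phi(\sigma,H)}$ by $e^{-sk}(1+T)^n$. By~\eqref{eq:bet} and the definition of $\beta$,
\[
\E[e^\Phi]\le\beta\,(1+T)^n\sum_{\text{chains}}e^{-s(|I_1|+\dots+|I_h|)} .
\]

Finally we show that the last sum is at most $2^n$. Let $F_h(J)$ be its restriction to chains of length at most $h$ that are empty or have $I_1\subseteq J$. Put $y=\Delta^{-6}$, so that $e^{1-s}\le y$ by~\eqref{eq:large}. We claim that $F_h(J)\le(1+y)^{|J|}$. This holds for $F_0(J)=1$, and by induction
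\[
F_{h+1}(J)=\sum_{I\subseteq J}e^{-s|I|}F_h(B(I))\le\sum_{I\subseteq J}\big(e^{-s}(1+y)^{\Delta^6}\big)^{|I|}\le\sum_{I\subseteq J}y^{|I|}=(1+y)^{|J|}.
\]
Taking $J=V$ and letting $h\to\infty$ finishes the proof.
\end{proof}

\begin{Remark}[Running time on one machine]\label{rem:time}
The bounds above used only that the selected vertex is parked. So a single machine may start with all vertices parked, which gives $\beta=1$, and select parked vertices until none remain. Then $\Npu=O(nL)$, $\Nev=O(nL^2)$ and $\Nit=O(nL^3)$, and there are $O(fn)$ probes of main colors in expectation.

Given adjacency lists, store how many neighbors of each color every vertex has. A failed probe takes constant time, and a sweep or a lasting change of color takes $O(\Delta)$ time. The expected total is $O(n\Delta\log^2f)$.

Given an adjacency matrix and $\Delta\le n$, store the color classes and test a color by scanning its class, as in~\cite{ms}. A random main class has expected size at most $n/q$, a random spare class at most $n/s$, and a sweep takes $O(n)$ time. The expected total is $O(n^2f\log f/\Delta)$.
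\end{Remark}

\section{Arbitrary Algorithms with Few Colors}\label{sec:lb}

Here is the lower bound again.

\lbthm*

The hard instance is a random graph. We first show that each recoloring teaches the controller about only $O(n\log n/\Delta)$ pairs of vertices on average. We then show that a large independent set cannot be found among vertices that have been compared with so few others.

We may assume that $\varepsilon<\gamma/2$. Constants in this section may depend on $\gamma$ and $\varepsilon$. Put
\[
\delta=\varepsilon/3,\qquad p=(1-\delta)\Delta/n,\qquad R=\lceil2n\Delta^{\gamma/2-\varepsilon}\rceil,\qquad M=\lceil3\ln n/p\rceil ,
\]
so that $(1-p)^M\le n^{-3}$. Say that a controller \emph{succeeds} if it reaches a proper coloring with at most $\Delta/(\gamma\ln\Delta)$ colors within $R$ recolorings. We stop it as soon as it succeeds or has made $R$ recolorings. We will use Harris's inequality~\cite{harris}: for independent bits, two decreasing events are nonnegatively correlated, and a decreasing and an increasing event are nonpositively correlated.

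\begin{lemma}\label{lem:gnp}
A deterministic controller succeeds on the random graph $G(n,p)$ with probability at most $3e^{-\Delta^4}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
By Chernoff's bound, $G(n,p)$ has maximum degree at most $\Delta$ with probability at least $1/2$. By Harris's inequality, it has this property and is triangle-free with probability at least $\frac12(1-p^3)^{\binom n3}\ge\frac12e^{-\Delta^3}$. Conditioned on this event, Lemma~\ref{lem:gnp} bounds the probability of success by $6e^{\Delta^3-\Delta^4}\le1/2$, for each setting of the controller's coins. So on some graph of the required kind the controller succeeds with probability at most $1/2$. There it needs at least $R/2$ recolorings in expectation.
\end{proof}

To prove Lemma~\ref{lem:gnp}, we reveal $G=G(n,p)$ gradually. A \emph{stay} is a maximal period during which a vertex keeps one color. There are at most $n+R$ stays. We order them from old to young by starting time, breaking ties among the initial stays in a fixed way.

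At the start and after each recoloring, we \emph{check} every vertex $v$ in turn. Let $W$ be the set of other vertices of $v$'s color whose pair with $v$ has not been revealed.
\begin{enumerate}
\item[(i)] If a revealed edge joins $v$ to a vertex of its color, we do nothing.
\item[(ii)] Otherwise, if $|W|\le M$, then $v$ \emph{scans} the pairs $vw$ with $w\in W$. That is, we reveal them one at a time, oldest stay first, and stop at the first edge.
\item[(iii)] Otherwise, we disclose only whether $v$ has a neighbor in $W$. If it has none, all these pairs count as revealed, and we call $v$ \emph{lucky}.
\end{enumerate}
In each case the check determines the conflict bit of $v$. A pair is \emph{scanned} if it is revealed in case~(ii).

At any moment, the history fixes the revealed pairs and imposes an increasing event on the others. Harris's inequality therefore gives, for any set $Y$ of unrevealed pairs,
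\begin{equation}\label{eq:harris}
\Pr[\,Y\text{ contains no edge}\mid\text{history}\,]\le(1-p)^{|Y|}.
\end{equation}

\begin{lemma}\label{lem:scan}
At most $(n+R)(M+\alpha(G))$ pairs are scanned, where $\alpha(G)$ is the independence number of $G$.
\end{lemma}

\begin{proof}
Charge each scanned pair to the younger of the current stays of its two ends. Fix a stay, of a vertex $w$ say.

First consider the pairs charged to it that $w$ scans. The other end of each has an older stay, so it already had $w$'s color when $w$ made the first scan of this stay. It was then a member of $W$. Hence there are at most $M$ such pairs.

Next, let $U$ be the set of vertices $v$ that scan a pair $vw$ charged to this stay. Take $v,v'\in U$, with $vw$ scanned before $v'w$. The stay during which $v'$ scans $v'w$ is older than that of $w$, so it is already in progress when $v$ scans $vw$. If $vv'$ were an edge, that check of $v$ would have fallen under case~(i) or stopped before reaching $w$. So $U$ is independent, and $|U|\le\alpha(G)$.
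\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gnp}]
We first discard two unlikely events. One is $\alpha(G)\ge M$, which has probability at most
\[
n^M(1-p)^{M(M-1)/2}\le n^{-(M-3)/2}\le e^{-\Delta^4}.
\]
The other is that at least $\Delta^4$ vertices are lucky. There are at most $n(R+1)\le n^3$ checks. By~\eqref{eq:harris}, each makes its vertex lucky with conditional probability at most $n^{-3}$. So this event has probability at most $\binom{n^3}{\Delta^4}n^{-3\Delta^4}\le1/(\Delta^4)!\le e^{-\Delta^4}$.

Now set
\[
D=\Big\lceil\frac{8M(n+R)}{\delta n}\Big\rceil,\qquad a=\lceil(1-\delta)\gamma\Delta^4\ln\Delta\rceil,\qquad m=\lceil4/\delta\rceil,\qquad K=\lceil(1-\delta)a^2/2\rceil .
\]
A \emph{code} consists of vertices $x_1,\dots,x_m$, called \emph{anchors}, and a set $J\subseteq[m]\times[D]$ of size at most $a$. A code marks vertices as the run proceeds. The anchors are marked from the start. For each $(i,j)\in J$, just after the $j$th scanned pair containing $x_i$ is revealed, its other end is marked. The code \emph{wins} if at least $K$ pairs are scanned when both of their ends are already marked, and the first $K$ of these are non-edges.

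By~\eqref{eq:harris}, a fixed code wins with probability at most $e^{-pK}$, where
\[
pK\ge(1-\delta)^3\,\frac\gamma2\,a\ln\Delta\ge\Big(\frac\gamma2-\frac\varepsilon2\Big)a\ln\Delta .
\]
Since $a\le D$, there are at most $n^m(emD/a)^a$ codes. Also $D/a=O(\Delta^{\gamma/2-\varepsilon})$. So some code wins with probability at most $n^m\big(O(\Delta^{-\varepsilon/2})\big)^a\le e^{-\Delta^4}$.

It remains to show that some code wins whenever the controller succeeds and neither unlikely event occurs. By Lemma~\ref{lem:scan}, at most $4M(n+R)/D\le\delta n/2$ vertices lie in more than $D$ scanned pairs. Fewer than $\Delta^4\le\delta n/2$ vertices are lucky. At least $(1-\delta)n$ vertices are of neither kind, so some final color class contains a set $I$ of $a$ of them. The final checks found no conflict, so every pair in $I$ has been revealed as a non-edge. No vertex of $I$ is lucky, so all these pairs were scanned.

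Choose the anchors independently and uniformly from $I$. Call a pair $zz'$ in $I$ \emph{early for $z$} if $z$ is not an anchor and $zz'$ is scanned no later than the first pair joining $z$ to an anchor. Among the pairs in $I$ that contain $z$, the $j$th to be scanned is early for $z$ exactly when the anchors avoid $z$ and its first $j-1$ partners. This has probability $(1-j/a)^m$. So the expected number of pairs that are early for one of their ends is at most
\[
a\sum_{j=1}^{a-1}(1-j/a)^m\le\frac{a^2}{m+1}.
\]

Fix anchors that achieve this bound. For each $z\in I$ that is not an anchor, consider the first scanned pair joining $z$ to an anchor. If it is the $j$th scanned pair containing $x_i$, put $(i,j)$ in $J$. Here $j\le D$ because $x_i\in I$. The resulting code marks exactly the vertices of $I$. Every pair in $I$ that is early for neither end is scanned when both ends are already marked, and is a non-edge. There are at least $\binom a2-a^2/(m+1)\ge(1-\delta)a^2/2$ such pairs, so the code wins.
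\end{proof}

\section{Related Work}

Polynomial bounds in the conflict detection model have concentrated on palettes of at least $\Delta+1$ colors~\cite{motskin,checco,iq,cds,eth}. Bertschinger et al.~\cite{eth} remark that $(1-\varepsilon)\Delta$ colors suffice for \npColor on complete bipartite graphs. The algorithm of Duffy, Bordenave and Leith~\cite{duffy} works with any palette for which a coloring exists, but its guarantee is exponential in $n$. We know of no published polynomial bound in this model with $o(\Delta)$ colors on all triangle-free graphs.

Sparse neighborhoods have been studied mostly in models that give direct access to the edges. The bound $O(\Delta/\log f)$ is due to Alon, Krivelevich and Sudakov~\cite{aks}. The palette size in Theorem~\ref{thm:main} is not a new bound on the chromatic number: it was obtained, up to lower-order terms, by Molloy~\cite{molloy} and by Hurley and Pirot~\cite{hp}, the latter through a counting argument. The polynomial-time algorithms of Achlioptas, Iliopoulos and Sinclair~\cite{ais} and Davies et al.~\cite{dkps} use at least twice as many colors, asymptotically, when $f\le\Delta$. For triangle-free graphs, Molloy's algorithm takes $\tilde O(n\Delta^2)$ time. The sublinear algorithms based on palette sparsification~\cite{aa,dhawan} and the message-passing algorithm of Pettie and Su~\cite{ps} lose a factor of at least four in the number of colors; compare Remark~\ref{rem:time}. See~\cite{dpz} for recent distributed algorithms and~\cite{ay,hmrst} for dynamic ones.

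Several of our ingredients have precedents. Taking a place and evicting its occupants is the move of cuckoo hashing~\cite{cuckoo} and of partial-coloring heuristics~\cite{bz}. The quantity $\rho$, and the fact that it averages about $\Delta/q$ over the colors, come from Molloy's proof~\cite{molloy}. Our allowance for common neighbors follows Hurley and Pirot~\cite{hp}. Assadi and Yazdanyar~\cite{ay} also finish with a small second palette. The overall argument is a form of the entropy compression that grew out of the work of Moser and Tardos~\cite{mt}, and Lemma~\ref{lem:back} bounds what~\cite{ais} calls a charge. The difference is that we need only the expected logarithm of the charge to be small, rather than its maximum. This lets a vertex disturb a single color class without knowing anything about its neighbors' free colors. The levels in Lemma~\ref{lem:cap} are the stable set sequences of Kolipaka and Szegedy~\cite{ks}, and reordering to handle an adversary follows Kolmogorov~\cite{kolmogorov}. Finally, describing a solution by the positions of the queries that found it appears in lower bounds for finding cliques in random graphs by edge queries~\cite{feige,cfgh}.

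\section{Conclusion and Discussion}

We studied how far below $\Delta+1$ colors one can go on triangle-free graphs by conflict detection, and proved three results.
\begin{itemize}
\item \npColor and \pColor need $\Omega(\Delta)$ colors to be efficient on all such graphs.
\item \eColor needs only $(1+o(1))\Delta/\ln\Delta$ colors and $O(n\Delta)$ expected recolorings, with adversarial start and order, under the assumptions of Remark~\ref{rem:model}.
\item With $\Delta/(\gamma\ln\Delta)$ colors and fixed $\gamma\in(0,1)$, the best possible worst-case number of recolorings per vertex lies between $\Delta^{\gamma/2-o(1)}$ and $\Delta^{\gamma+o(1)}$.
\end{itemize}

Lowering the leading constant in the number of colors would improve Shearer's bound~\cite{shearer} on the Ramsey number $R(3,k)$. The factor of two between our exponents mirrors the gap between Molloy's bound and the chromatic number of random graphs, which is about $\Delta/(2\ln\Delta)$. It may be easier to close for algorithms whose vertices have little memory than for controllers.

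Two further problems seem natural. Our potential bounds the total work but not how it is spread over the graph, so we do not know whether running distant iterations simultaneously finishes in $\mathrm{poly}(\Delta,\log n)$ rounds. And a positive answer to Question~\ref{q:patient} would show that the spare colors, the sweeps and the priorities are not needed to reach $o(\Delta)$ colors.

\end{document}
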